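\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Asmp}[Theor]{Assumption}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Corol}[Theor]{Corollary}
\theoremstyle{definition}
\newtheorem{Defin}[Theor]{Definition}
\newtheorem{Example}[Theor]{Example}

\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RRR}{\mathscr{R}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\rR}{\mathfrak{R}}
\newcommand{\Fd}{\mathbf{F}}
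\newcommand{\Qd}{\mathbf{Q}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\title{Universality of geometric quantiles without linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A univariate quantile minimizes an expected loss and depends monotonically on its order. We show that, in dimension at least two, these two properties and symmetry determine the concept of quantile. Of the first we only keep a weak consequence, stability under pooling: a quantile shared by two distributions is shared by their mixtures. We prove that geometric quantiles are the only multivariate quantiles that are stable under pooling, cyclically monotone, equivariant under similarities and continuous in total variation. If scale equivariance is dropped and continuity is uniform, the only possibilities are the regularized geometric quantiles of Konen and Stupfler, up to a linear rescaling of the order and a radial shift that does not depend on the distribution. No linearity, loss function or differentiability is assumed, and both results fail on the real line. It follows that three known drawbacks of geometric quantiles are shared by every concept with these properties.
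\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\subsection{Background}

Two descriptions of univariate quantiles have guided their extension to $\R^d$. The first is that a quantile minimizes an expected loss, which is what makes quantile regression possible. It leads to the M-quantiles of \citet{BC}, the geometric quantiles of \citet{Cha} and \citet{Kol}, and the $\rho$-quantiles of \citet{KP}. The second is that the quantile map is monotone. In $\R^d$ one asks that it be cyclically monotone, that is, the gradient of a convex function, and this is the starting point of the measure transportation quantiles of \citet{CGHH} and \citet{Hetal}. The two approaches are compared in \citet{HK}.

Geometric quantiles fit both descriptions, and so do the regularized versions introduced by \citet{KS}. Let $\RRR$ be the class of non-decreasing maps $\rr:(0,\infty)\to[0,1]$ that tend to $1$ at infinity, two maps being identified if they agree almost everywhere. This is the class used by these authors, without their smoothness and positivity requirements. For $\rr\in\RRR$, put
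\begin{equation}\label{eq:Fr}
K_\rr(y)=\rr(\|y\|)\frac{y}{\|y\|},
\qquad
F_P^\rr(x)=\int_{\R^d}K_\rr(x-z)\,dP(z).
\end{equation}
If $P$ has a positive density, then $F_P^\rr$ is a homeomorphism from $\R^d$ onto the open unit ball $\B^d$. Its inverse $Q_P^\rr$ is the $\rr$-quantile map, and $Q_P^\rr(\alpha u)$ is the $\rr$-quantile of order $\alpha\in[0,1)$ in direction $u\in\S^{d-1}$. For $\rr\equiv1$ we obtain the geometric distribution function $F_P$ and quantile map $Q_P$.

Since $\R^d$ has no canonical order, it is natural to ask whether any of the competing definitions is forced by its properties. Theorem~2.5 in \citet{KS} is a first answer: an assignment of bounded distribution functions that is linear in $P$, and equivariant under translations and orthogonal transformations, is a convolution with a radial kernel. Linearity, however, is a hypothesis on the formula of the distribution function. It does not follow from the minimization of a loss, and it already fails for the distribution function that inverts univariate expectiles. Their theorem therefore leaves open that some non-linear concept keeps the statistical advantages of geometric quantiles while avoiding their drawbacks. These are the lack of affine equivariance, the uncontrolled probability content of quantile regions, and the uninformative extremes found by \citet{GS}.

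Characterizations by statistical properties are well developed for real-valued functionals. The minimizer of an expected loss has convex level sets \citep{Osb,Gne}, a property known as consistency in social choice \citep{You}. Conversely, continuous real-valued functionals with convex level sets solve estimating equations under mild conditions \citep{Web,Ste}. Convexity of level sets is also behind the characterization of expectiles among coherent risk measures \citep{BB,Zie}. Much less is known for vector-valued functionals; see \citet{FZ} and \citet{FK}. \citet{BrC} characterize the geometric median of three points by different axioms. All these results concern one functional at a time, whereas a quantile concept is a family of functionals indexed by $\B^d$.

\subsection{Contribution of this paper}

We replace linearity by convexity of level sets, which we call \emph{stability under pooling}: if two distributions have the same quantile of a given order in a given direction, then so does each of their mixtures. This holds whenever each quantile is the unique minimizer of an expected loss or the unique root of an estimating equation, however the loss or the equation depends on the order and the direction. Let $\PP_+$ be the set of probability measures on $\R^d$ with an almost everywhere positive density. The following statement collects the results of Sections~\ref{sec:Univ} and~\ref{sec:Cons}.

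\begin{Theor}\label{ThSummary}
Let $d\ge2$. To each $P\in\PP_+$ attach a cyclically monotone bijection $\Qd_P:\B^d\to\R^d$, with inverse $\Fd_P$. Assume that this assignment is stable under pooling and equivariant under translations and orthogonal transformations.
\begin{enumerate}[label=(\roman*)]
\item If it is scale-equivariant and $P\mapsto\Fd_P(0)$ is continuous in total variation, then $\Qd_P$ is the geometric quantile map of $P$, for every $P$.
\item If $P\mapsto\Fd_P(0)$ is uniformly continuous in total variation, then
\[
\Qd_P(\alpha u)=Q_P^\rr(c\alpha u)+\gamma(\alpha)u
\]
for a regularizer $\rr\in\RRR$, a constant $c\in(0,1]$ and a function $\gamma$ that do not depend on $P$.
\item In both cases, the median is not affine-equivariant, and the probability content of the quantile region of any order $\alpha\in(0,1)$ depends on $P$. Moreover, either the quantile maps of any two distributions stay at bounded distance, or the extreme quantiles of every distribution grow at least like $(1-\alpha)^{-1/2}$.
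\end{enumerate}
\end{Theor}

We are not aware of an earlier axiomatic characterization of geometric quantiles. Part (ii) turns the linearity assumed by \citet{KS} into a conclusion: once the shift $\gamma$ is removed, the quantile map inverts a linear functional of $P$. The constant $c$ and the shift $\gamma$ cannot be omitted, and they produce concepts that are robust and monotone without being linear.

The phenomenon is multivariate. On the real line, the estimating equations attached to different orders can be chosen almost independently of each other. For $d\ge2$, the fact that $\Qd_P$ is a gradient ties its derivative with respect to the order to its derivative with respect to the direction, and the latter is known by equivariance. Since this holds for every $P$, it gives an overdetermined system that fixes the equations of all orders once that of the median is given. Symmetry of second derivatives was used by \citet{FZ} to describe the losses that elicit a given functional. Here it is applied in the index of the quantile, to determine the functionals themselves, and the required differentiability is proved along the way.

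Section~\ref{sec:Univ} states the assumptions and the main theorems. Section~\ref{sec:Scores} derives estimating equations from pooling, and Section~\ref{sec:Rigid} contains the rigidity argument. Section~\ref{sec:Cons} gives the consequences. Proofs are in the appendix.

\section{Universality without linearity}\label{sec:Univ}

Following the terminology of \citet{KS}, a \emph{distribution function mechanism} $\Fd$ attaches a map $\Fd_P:\R^d\to\B^d$ to each $P\in\PP_+$. We write $\Fd_Z$ for $\Fd_P$ when $Z$ has law $P$, and $\|P-P'\|$ for the $L^1$ distance between the densities of $P$ and $P'$. Unless stated otherwise, $d\ge2$.

\begin{Asmp}[Monotonicity]\label{AM}
For every $P\in\PP_+$, the map $\Fd_P$ is a cyclically monotone bijection from $\R^d$ onto $\B^d$. Its inverse is denoted by $\Qd_P$.
\end{Asmp}

\begin{Asmp}[Equivariance]\label{AE}
We have $\Fd_{UZ+a}(Ux+a)=U\Fd_Z(x)$ for all $x,a\in\R^d$, all orthogonal matrices $U$, and all $Z$ with law in $\PP_+$.
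\end{Asmp}

\begin{Asmp}[Continuity]\label{AC}
For every $x\in\R^d$, the map $P\mapsto\Fd_P(x)$ is continuous on $(\PP_+,\|\cdot\|)$.
\end{Asmp}

\begin{Asmp}[Pooling]\label{AP}
If $P,P'\in\PP_+$ and $\Qd_P(v)=\Qd_{P'}(v)=x$ for some $v\in\B^d$, then $\Qd_{(1-s)P+sP'}(v)=x$ for all $s\in[0,1]$.
\end{Asmp}

These four assumptions are in force from now on. We add one of the next two.

\begin{Asmp}[Scale equivariance]\label{AS}
We have $\Fd_{\lambda Z}(\lambda x)=\Fd_Z(x)$ for all $\lambda>0$, all $x\in\R^d$ and all $Z$ with law in $\PP_+$.
\end{Asmp}

\begin{Asmp}[Robustness]\label{AR}
There is a function $\omega$, with $\omega(t)\to0$ as $t\to0$, such that $\|\Fd_P(x)-\Fd_{P'}(x)\|\le\omega(\|P-P'\|)$ for all $P,P'\in\PP_+$ and $x\in\R^d$.
\end{Asmp}

All six hold for the centered univariate distribution function $2P[(-\infty,x]]-1$. A linear mechanism satisfies Assumptions~\ref{AC}, \ref{AP} and~\ref{AR} automatically. Our two main results are as follows.

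\begin{Theor}\label{ThGeo}
A mechanism satisfies Assumptions~\ref{AM}--\ref{AS} if and only if $\Fd_P=F_P$ for all $P\in\PP_+$.
\end{Theor}

\begin{Theor}\label{ThReg}
Let $\Fd$ satisfy Assumptions~\ref{AM}--\ref{AP} and~\ref{AR}. Then there exist unique $\rr\in\RRR$, $c\in(0,1]$ and continuous $\gamma:[0,1)\to\R$ with $\gamma(0)=0$ such that
\begin{equation}\label{eq:Main}
\Qd_P(\alpha u)=Q_P^\rr(c\alpha u)+\gamma(\alpha)u,
\qquad\forall\ P\in\PP_+,\ \alpha\in[0,1),\ u\in\S^{d-1}.
\end{equation}
\end{Theor}

The shift disappears from differences $\Qd_P(v)-\Qd_{P'}(v)$, so a comparison of two populations through such differences is always a comparison of $\rr$-quantiles. Working on $\PP_+$ only weakens the hypotheses, since a mechanism defined on a larger class can be restricted. For instance, suppose that $\Fd$ in Theorem~\ref{ThGeo} is defined for all probability measures, and that $P\mapsto\Fd_P(x)$ is weakly continuous at each $P$ with no atom at $x$. Gaussian smoothing then gives $\Fd_P=F_P$ outside the atoms of $P$, for every $P$.

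The next result shows that all pairs $(\rr,c)$ occur in Theorem~\ref{ThReg}.

\begin{Prop}\label{PropConverse}
Let $\rr\in\RRR$. Formula \eqref{eq:Main} defines a mechanism satisfying Assumptions~\ref{AM}--\ref{AP} and~\ref{AR} in each of the following cases: (i) $c=1$ and $\gamma\equiv0$; (ii) $c\in(0,1]$ and $\gamma(\alpha)=\alpha/\sqrt{1-\alpha^2}$.
\end{Prop}

We do not determine all the shifts $\gamma$ that are admissible for a given $(\rr,c)$. Concepts that need moment conditions, such as expectiles, are not defined on all of $\PP_+$ and are not covered. The following examples show the role of the dimension and of the main assumptions.

\begin{Example}
Both theorems fail for $d=1$. For Theorem~\ref{ThGeo}, take $\Fd_P=(F_P)^3$. For Theorem~\ref{ThReg}, take $\Fd_Z(x)=\E[\tanh(x-Z)]/\E[w(x-Z)]$ with $w=(3-\tanh^2)/2$. This is increasing in $x$ because $|w'|\le\tanh'$, and robust because $w\ge1$. The quantile of index $v$ is the root of $\E[(\tanh-vw)(x-Z)]$. For $v\ne0$, the function $\tanh-vw$ is quadratic in $\tanh$, whereas \eqref{eq:Main} would make it an affine function of a translate of $\tanh$, hence a M\"obius function of $\tanh$.
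\end{Example}

\begin{Example}
Let $d\ge2$ and let $\xi$ be uniform on $\S^{d-1}$. Put
\[
\Fd_P(x)=\E\Big[\xi\,\big(2P[\{z:\ps{\xi}{z}\le\ps{\xi}{x}\}]-1\big)^3\Big]\Big/\,\E|\xi_1| .
\]
This is the gradient of a strictly convex $1$-Lipschitz function that grows like $\|x\|$, and it satisfies every assumption except pooling. It is not geometric: if $P$ puts masses $3/4$ and $1/4$ close to two points, its norm at their midpoint is close to $1/8$ instead of $1/2$. Next, $\Fd_P=\|F_P\|F_P$ satisfies every assumption except cyclical monotonicity. Finally, $\Qd_P(v)=Q_P(0)+v/\sqrt{1-\|v\|^2}$ satisfies Assumptions~\ref{AM}--\ref{AP} and corresponds to $c=0$, so Assumption~\ref{AR} cannot be dropped from Theorem~\ref{ThReg}.
\end{Example}

\section{Estimating equations}\label{sec:Scores}

By translation equivariance, a mechanism is described by a single functional. Let $\DD$ be the cone of almost everywhere positive functions in $L^1(\R^d)$, and write $\tau_xp=p(\cdot-x)$. For $p\in\DD$, let $P$ be the law with density proportional to $p(-\,\cdot)$, and put $T(p)=\Fd_P(0)$ and $q_p=\Qd_P$. Then
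\[
T(\tau_xp)=\Fd_P(x),\qquad T(p\circ U^{-1})=UT(p)
\]
for $x\in\R^d$ and $U$ orthogonal. The map $T$ is $L^1$-continuous, and its level sets
\[
\CC_v=\{p\in\DD:T(p)=v\},\qquad v\in\B^d,
\]
are convex cones. The point $q_p(v)$ is the only $x$ with $\tau_xp\in\CC_v$. Since translations act continuously on $L^1$, the map $\Fd_P$ is continuous, hence a homeomorphism by invariance of domain. Being continuous and cyclically monotone, $q_p$ is the gradient of a convex function of class $C^1$ on $\B^d$ \citep[Sections~24--25]{Roc}.

We write $V[h]=\int Vh\,dy$, and use the same notation for the action of a distribution on a test function.

\begin{Defin}
A \emph{score} at $v\in\B^d$ is a map $V\in L^\infty(\R^d,\R^d)$, with linearly independent components, such that $\CC_v=\{p\in\DD:V[p]=0\}$.
\end{Defin}

Thus $V$ is a score at $v$ when $\Qd_Z(v)$ is always the unique root of $x\mapsto\E[V(x-Z)]$. For real-valued functionals, such equations come from separating two convex sets, as in \citet{Web} and \citet{Ste}. In $\R^d$ we use the Borsuk--Ulam theorem instead.

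\begin{Prop}\label{PropScore}
Let $v_0\in\B^d$.
\begin{enumerate}[label=(\roman*)]
\item There is a score $V$ at $v_0$, unique up to multiplication by an invertible matrix.
\item We have $V[\DD]=\R^d$. In particular, there is $C>0$ such that each $w\in\R^d$ equals $V[h]$ for some $h\ge0$ with $\|h\|_1\le C\|w\|$.
\item Let $\nu:\R^d\to L^1$ be linear with $V[\nu(t)]=t$ for all $t$. For $v$ close to $v_0$, there is a unique score $V_v$ at $v$ with $V_v[\nu(t)]=t$ for all $t$. Near $v_0$, the family $(V_v)$ is bounded in $L^\infty$ and weak$^*$ continuous.
\end{enumerate}
\end{Prop}

At $v=0$ the whole orthogonal group acts on the score, and this determines its form.

\begin{Prop}\label{PropMedian}
There is a unique $\rr\in\RRR$ such that $K_\rr$ is a score at $0$.
\end{Prop}

\section{Rigidity across quantile orders}\label{sec:Rigid}

In this section, Assumption~\ref{AS} or Assumption~\ref{AR} also holds. By equivariance it is enough to study the indices $v=\alpha e_1$, where $e_1,\dots,e_d$ is the canonical basis. Let $G$ be the group of orthogonal matrices that fix $e_1$. A score $V$ at $\alpha e_1$ is called \emph{axial} if $V\circ U=UV$ for all $U\in G$. Two axial scores at the same index differ by a matrix $\diag(m_1,m_2,\dots,m_2)$. We always denote the first two components of an axial score by $f$ and $g$; they determine the others. Subscripts on $f$ and $g$ denote partial derivatives in the sense of distributions, and
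\[
L=y_1\partial_2-y_2\partial_1 .
\]
For $\alpha>0$, symmetry alone leaves $f$ and $g$ almost arbitrary. Assumptions~\ref{AS} and~\ref{AR} enter this section only through the following lemma, which is proved with very dispersed distributions.

\begin{Lem}\label{LemSpread}
Let $V$ be an axial score at $\alpha e_1$.
\begin{enumerate}[label=(\roman*)]
\item We have $\spn(f,g)\cap\spn(f_1,f_2,g_1,g_2)=\{0\}$.
\item If $\alpha>0$, then $Lf$ and $Lg$ do not both belong to $\spn(f,g,f_1,f_2,g_1,g_2)$.
\end{enumerate}
\end{Lem}

\begin{Defin}\label{DefRegular}
An order $\alpha\in[0,1)$ is \emph{regular} if there is an axial score at $\alpha e_1$ such that (a) $f_1$ and $g_2$ are linearly independent, (b) $f_2\ne0$ and $g_1\ne0$, and (c) $g_{11}$ and $g_{22}$ are linearly independent.
\end{Defin}

These conditions do not depend on the choice of the axial score. We will show by continuation from $\alpha=0$ that every order is regular.

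\begin{Lem}\label{LemOpen}
(i) An axial score at $\alpha_0e_1$ belongs to a bounded, weak$^*$ continuous family of axial scores at $\alpha e_1$, for $\alpha$ close to $\alpha_0$. In particular, the regular orders form an open subset of $[0,1)$. (ii) If $K_\rr(\cdot-\gamma e_1)-be_1$ is a score at $\alpha e_1$ for some $\rr\in\RRR$ and $\gamma,b\in\R$, then $\alpha$ is regular.
\end{Lem}

Call a function or a distribution \emph{even} if it is even in each of $y_2,\dots,y_d$, and \emph{odd} if it is odd in $y_2$ and even in each of $y_3,\dots,y_d$. Thus $f,f_1,g_2,Lg$ are even and $g,g_1,f_2,Lf$ are odd. Given an axial score, put
\[
\TT_+=\{k\in C_c^\infty:\ k\text{ even},\ f[k]=0\},\qquad
\TT_-=\{h\in C_c^\infty:\ h\text{ odd},\ g[h]=0\}.
\]
The next result expresses that quantile maps are gradients. Scores need not be differentiable in $\alpha$, but they become so after a translation.

\begin{Prop}\label{PropIdentity}
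Let $\alpha_0>0$ be regular and let $V$ be an axial score at $\alpha_0e_1$. There exist a family $(V_\alpha)$ as in Lemma~\ref{LemOpen}(i), with $V_{\alpha_0}=V$, and a continuous function $\beta$, with $\beta(\alpha_0)=0$, such that $W_\alpha=V_\alpha(\cdot+\beta(\alpha)e_1)$ is differentiable at $\alpha_0$ in the sense of distributions. Let $\dot W$ be $\alpha_0$ times its derivative, with first two components $\dot f$ and $\dot g$. Then
\begin{equation}\label{eq:Identity}
\dot f[k]\,g_1[h]-f_1[k]\,\dot g[h]=g_2[k]\,Lf[h]-Lg[k]\,f_2[h],
\qquad\forall\ k\in\TT_+,\ h\in\TT_- .
\end{equation}
\end{Prop}

Since $k$ and $h$ vary independently, \eqref{eq:Identity} is very restrictive, and it can be solved. By a \emph{radial field} we mean a map $y\mapsto\rho(\|y\|)y/\|y\|$ with $\rho$ bounded and measurable.

\begin{Theor}\label{ThRigid}
For every regular $\alpha>0$, there is a unique pair made of a radial field $K^\alpha$ and a real number $\gamma(\alpha)$ such that $K^\alpha(\cdot-\gamma(\alpha)e_1)-\alpha e_1$ is a score at $\alpha e_1$. Moreover, $K^\alpha$ does not depend on $\alpha$ over any interval of positive regular orders.
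\end{Theor}

Theorems~\ref{ThGeo} and~\ref{ThReg} follow by identifying $K^\alpha$ with a multiple of the kernel in Proposition~\ref{PropMedian}, and showing that the interval of regular orders that starts at $0$ cannot end before $1$.

\section{Quantile regions and extreme quantiles}\label{sec:Cons}

We return to the three drawbacks mentioned in the introduction. \citet{KS} showed that regularization does not make extreme quantiles informative about light tails. Within our assumptions, no other modification does so either, and the other two drawbacks remain as well.

\begin{Corol}\label{CorCons}
Let $\Fd$ be as in Theorem~\ref{ThGeo} or Theorem~\ref{ThReg}.
\begin{enumerate}[label=(\roman*)]
\item The median $P\mapsto\Qd_P(0)$ is not affine-equivariant.
\item For every $\alpha\in(0,1)$, the content $P[\{x:\|\Fd_P(x)\|\le\alpha\}]$ is not constant over $P\in\PP_+$.
\item If $c<1$, then $\sup_{v\in\B^d}\|\Qd_P(v)-\Qd_{P'}(v)\|<\infty$ for all $P,P'\in\PP_+$. If $c=1$, then for all $P\in\PP_+$
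\[
\liminf_{\alpha\to1}\ \sqrt{1-\alpha}\ \inf_{u\in\S^{d-1}}\|\Qd_P(\alpha u)\|>0 .
\]
\end{enumerate}
\end{Corol}

In the first case of (iii), the extreme quantiles of a Gaussian law and of a Cauchy law stay at bounded distance. In the second, those of a Gaussian law grow at least as fast as the univariate quantiles of a Pareto law with index $2$. By (ii), a robust, equivariant and cyclically monotone concept that has the correct probability content for even one order cannot be stable under pooling. Its quantiles therefore cannot all be obtained by minimizing expected losses.

\appendix
\section{Supplementary material -- Proofs}

\subsection{Proofs for Section \ref{sec:Scores}}

\begin{proof}[Proof of Proposition \ref{PropScore}]
Let $X$ be the Banach space of functions $h$ such that $h(y)e^{\|y\|}$ is bounded and uniformly continuous, with norm $\|h\|_X=\sup_y|h(y)|e^{\|y\|}$. It is a vector lattice, it embeds continuously and densely in $L^1$, and $(x,h)\mapsto\tau_xh$ is continuous from $\R^d\times X$ to $X$. The set
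\[
\Omega=\{p\in X:\ \inf_y p(y)e^{\|y\|}>0\}
\]
is an open convex cone of $X$. It is invariant under translations and $L^1$-dense in $\DD$.

\medskip\noindent\emph{Step 1. Level sets have codimension at most $d$.}
Fix $p\in\Omega$, put $v=T(p)$, and take $\delta>0$ such that $p+h\in\Omega$ whenever $\|h\|_X\le\delta$. The set
\[
D_p=\{h\in X:\ \|h\|_X\le\delta,\ p+h\in\CC_v,\ p-h\in\CC_v\}
\]
is closed, bounded, convex and symmetric. Its span $N_p$ does not depend on $\delta$, and it contains $p$ because $\CC_v$ is a cone. By the Borsuk--Ulam theorem, every $(d+1)$-dimensional subspace of $X$ contains some $h$ with $\|h\|_X=\delta$ and $T(p+h)=T(p-h)$. Level sets being convex, this common value is $T(p)$, so that $h\in D_p$. Hence $N_p$ has an algebraic complement $E$ with $\dim E\le d$.

With the gauge of $D_p$ as norm, $N_p$ is a Banach space, and addition is a continuous bijection from $N_p\times E$ onto $X$. By the open mapping theorem, $N_p$ is closed in $X$ and $D_p$ is a neighborhood of $0$ in $(N_p,\|\cdot\|_X)$. Therefore
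\begin{equation}\label{eq:Nbhd}
\CC_v\text{ contains a neighborhood of }p\text{ in }N_p .
\end{equation}

\noindent\emph{Step 2. The codimension equals $d$.}
Let $\pi:X\to E$ be the continuous projection with kernel $N_p$. For small $x\in\R^d$, the restriction of $\pi\tau_x$ to $E$ is invertible, so there is a unique $\ell(x)\in E$ with $\pi\tau_x(p+\ell(x))=0$. The map $\ell$ is continuous and $\ell(0)=0$. By \eqref{eq:Nbhd}, we have $\tau_x(p+\ell(x))\in\CC_v$ for small $x$, that is, $x=q_{p+\ell(x)}(v)$. Thus $\ell$ is injective near $0$, and invariance of domain gives $\dim E=d$.

\medskip\noindent\emph{Step 3. Level sets are flat.}
Let $p,p'\in\CC_v\cap\Omega$ have midpoint $m$. By convexity, $N_m$ contains $N_p$ and $N_{p'}$. These three spaces have codimension $d$, so they coincide. Hence $N_p=N^v$ depends only on $v$, and it contains $\CC_v\cap\Omega$. The set $\CC_v\cap\Omega$ is non-empty, since it contains a translate of $e^{-\|\cdot\|}$. It is closed in the convex set $N^v\cap\Omega$, and it is open there by \eqref{eq:Nbhd}. Consequently,
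\begin{equation}\label{eq:Flat}
\CC_v\cap\Omega=N^v\cap\Omega,\quad\text{and this set spans }N^v .
\end{equation}

\noindent\emph{Step 4. A bound in $L^\infty$.}
Fix $p\in\CC_{v_0}\cap\Omega$ and a linear isomorphism $\nu_0$ from $\R^d$ onto a complement of $N^{v_0}$, scaled so that $p+\nu_0(t)\in\Omega$ for $\|t\|\le2$. Put $\Phi(t)=T(p+\nu_0(t))$. We claim that $\Phi$ is injective near $0$. Otherwise there are $t_n\ne t_n'$ tending to $0$ with $\Phi(t_n)=\Phi(t_n')$. With $w_n=(t_n'-t_n)/\|t_n'-t_n\|$, \eqref{eq:Flat} gives $\Phi(t_n+w_n)=\Phi(t_n)$. A limit point $w$ of $(w_n)$ then satisfies $\Phi(w)=v_0$, so that $\nu_0(w)\in N^{v_0}$, a contradiction. After rescaling $\nu_0$, we may thus assume that $\Phi$ is a homeomorphism from $\{\|t\|<2\}$ onto an open set.

Let $O=\Phi(\{\|t\|<1/2\})$ and $v\in O$. By \eqref{eq:Flat} and the injectivity of $\Phi$, the range of $\nu_0$ meets $N^v$ only at $0$. So there is a unique linear map $V_v:X\to\R^d$ with kernel $N^v$ such that $V_v[\nu_0(t)]=t$. By compactness and the continuity of $T$, there is $\ve>0$ with the following property: if $h\in X$, $h\ge0$ and $\|h\|_1\le\ve$, then $t\mapsto\Phi^{-1}(T(p+\nu_0(t)+h))$ is well defined and within $1/2$ of the identity on $\{\|t\|\le1\}$. By Brouwer's theorem, $T(p+\nu_0(t)+h)=v$ for some $\|t\|\le1$. Then $V_v[p+h]=-t$. This applies to $h=0$ as well, so $\|V_v[h]\|\le2$. Splitting into positive and negative parts gives $\|V_v[h]\|\le2\|h\|_1/\ve$ for all $h\in X$. Hence $V_v$ is integration against a function, and these functions are bounded in $L^\infty$ uniformly over $v\in O$.

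\medskip\noindent\emph{Step 5. Conclusion.}
Let $v_n\to v$ in $O$, and let $W$ be a weak$^*$ limit point of $(V_{v_n})$. For $p'\in\CC_v\cap\Omega$, the translates $p_n=\tau_{q_{p'}(v_n)}p'$ converge to $p'$ in $L^1$ and satisfy $V_{v_n}[p_n]=0$. So $W$ vanishes on $N^v$. Since also $W[\nu_0(t)]=t$, we get $W=V_v$, which proves weak$^*$ continuity.

The cone $V_v[\Omega]$ is a neighborhood of $0$, hence equals $\R^d$. Non-negative combinations of preimages in $\Omega$ of the vectors $\pm e_j$ give (ii). Now let $p'\in\DD$ and take $p_n\in\Omega$ converging to $p'$ in $L^1$. If $T(p')=v$, then $V_v[p']=\lim V_{T(p_n)}[p_n]=0$. If $V_v[p']=0$, there are $h_n\in\Omega\cup\{0\}$ with $\|h_n\|_1\to0$ and $V_v[p_n+h_n]=0$, so that $T(p')=\lim T(p_n+h_n)=v$. Thus $V_v$ is a score at $v$. Any other score at $v$ vanishes on $N^v$ by \eqref{eq:Flat}, which gives (i). For (iii), the matrix of $t\mapsto V_v[\nu(t)]$ is continuous in $v$ and invertible at $v_0$, and we multiply $V_v$ by its inverse.
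\end{proof}

\begin{proof}[Proof of Proposition \ref{PropMedian}]
\emph{Step 1. The score is radial.}
Let $V$ be a score at $0$. For $U$ orthogonal, $V\circ U$ is also a score at $0$, so $V\circ U=\varrho(U)V$ for an invertible matrix $\varrho(U)$. Since $V[p\circ U^{-1}]=\varrho(U)V[p]$, the map $\varrho$ is a continuous $d$-dimensional representation of the orthogonal group.

If a closed subgroup $H$ fixes no non-zero vector of $\R^d$, then neither does $\varrho(H)$. Indeed, let $w=V[p]$, with $p\in\DD$, be fixed by $\varrho(H)$. Averaging over $H$, we may take $p$ invariant under $H$. Then $T(p)$ is fixed by $H$, so $T(p)=0$ and $w=0$.

On the other hand, let $\varphi$ be the standard Gaussian density. Since $T(\varphi)=0$, we have $T(\tau_{e_1}\varphi)\ne0$. So $V[\tau_{e_1}\varphi]$ is a non-zero vector, and it is fixed by $\varrho(U)$ whenever $Ue_1=e_1$. An irreducible representation with such a vector embeds in the functions on $\S^{d-1}$. Hence $\varrho$ contains the space of spherical harmonics of some degree $j$. The previous paragraph excludes $j=0$. It also excludes $j\ge2$ when $d=2$, because the rotation of angle $2\pi/j$ then acts trivially on this space. When $d\ge3$ and $j\ge2$, this space has dimension larger than $d$. So $j=1$, and after multiplying $V$ by a matrix we have $V\circ U=UV$ for all $U$. Replacing $V$ by $\int U^{-1}V(U\cdot)\,dU$, which changes it on a null set, we get $V(y)=\rr(\|y\|)y/\|y\|$ with $\rr$ bounded and measurable.

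\medskip\noindent\emph{Step 2. The score is monotone.}
For $\xi\ne0$, the function $\Delta_\xi(y)=\ps{V(y+\xi)-V(y-\xi)}{\xi}$ is invariant under the group of orthogonal $U$ with $U\xi=\pm\xi$. Suppose that $\Delta_\xi[p]=0$ for some $p\in\DD$. By averaging, we may take $p$ invariant under this group. Then $V[\tau_\xi p]$ is parallel to $\xi$ and equals $-V[\tau_{-\xi}p]$, so both vectors vanish. This contradicts the uniqueness of $q_p(0)$.

The continuous map $(\xi,p)\mapsto\Delta_\xi[p]$ therefore has a constant sign on the connected set $(\R^d\setminus\{0\})\times\DD$. Replacing $V$ by $-V$ if needed, we obtain $\Delta_\xi\ge0$ almost everywhere, for every $\xi$. Averaging over small balls gives $\ps{V(y)-V(y')}{y-y'}\ge0$ at all Lebesgue points $y,y'$ of $V$. Taking $y$ and $y'$ on a line through the origin shows that $\rr$ is, up to a null set, non-negative and non-decreasing. We normalize its limit at infinity to $1$. Uniqueness follows from Proposition~\ref{PropScore}(i), by letting $\|y\|\to\infty$.
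\end{proof}

\subsection{Proofs for Section \ref{sec:Rigid}}

Let $R_\theta$ be the rotation of angle $\theta$ in the plane $\Pi=\spn(e_1,e_2)$, and put $u_\theta=R_\theta e_1$. Let $p_{\lambda,v}$ be the unique translate of the $\NN(0,\lambda^2{\rm I}_d)$ density that belongs to $\CC_v$. It depends continuously on $v$, it satisfies $p_{\lambda,Uv}=p_{\lambda,v}\circ U^{-1}$, and $\|\nabla p_{\lambda,v}\|_1=O(1/\lambda)$ uniformly in $v$.

\begin{proof}[Proof of Lemma \ref{LemSpread}]
We first note that, for every $a<1$,
\begin{equation}\label{eq:Unif}
\sup_{\lambda>0,\ \|v\|\le a}\|T(p_{\lambda,v}+h)-v\|\to0
\qquad\text{as }\|h\|_1\to0,\ h\ge0 .
\end{equation}
This is immediate under Assumption~\ref{AR}. Under Assumption~\ref{AS}, the $L^1$ isometry $p\mapsto\lambda^{-d}p(\cdot/\lambda)$ preserves $T$ and maps $p_{1,v}$ to $p_{\lambda,v}$. We may then take $\lambda=1$, and \eqref{eq:Unif} follows from the continuity of $T$ and the compactness of $\{p_{1,v}:\|v\|\le a\}$.

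(i) Let $w\ne0$ belong to both spans. Choose $h\ge0$ with $w[h]\ne0$, so small that the supremum in \eqref{eq:Unif} with $a=(1+\alpha)/2$ is at most $(1-\alpha)/2$. By Brouwer's theorem, for each $\lambda$ there is $v$ with $T(p_{\lambda,v}+h)=\alpha e_1$. Hence $w[h]=-w[p_{\lambda,v}]$. The right-hand side is $O(1/\lambda)$, because $w$ is a sum of first derivatives of bounded functions. Letting $\lambda\to\infty$ gives a contradiction.

(ii) Suppose that both belong to this span. The vector $w(\theta)=(f,g)[p_{\lambda,\alpha u_\theta}]$ satisfies $w(0)=0$ and $w'(\theta)=(Lf,Lg)[p_{\lambda,\alpha u_\theta}]$. Therefore $\|w'\|\le C\|w\|+C/\lambda$, with $C$ independent of $\lambda$, and Gr\"onwall's inequality gives $w(\pi)=O(1/\lambda)$. The other components of $V[p_{\lambda,-\alpha e_1}]$ vanish by symmetry. By Proposition~\ref{PropScore}(ii), there are $h_\lambda\ge0$ with $\|h_\lambda\|_1\to0$ and $T(p_{\lambda,-\alpha e_1}+h_\lambda)=\alpha e_1$. As $\alpha>0$, this contradicts \eqref{eq:Unif}.
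\end{proof}

\begin{proof}[Proof of Lemma \ref{LemOpen}]
(i) Take $\nu$ as in Proposition~\ref{PropScore}(iii) and replace it by $\int_G\nu(U^{-1}t)\circ U^{-1}\,dU$. We still have $V[\nu(t)]=t$, and now $\nu(Ut)=\nu(t)\circ U^{-1}$ for $U\in G$. For such $U$, the map $U^{-1}V_{\alpha e_1}\circ U$ is a score at $\alpha e_1$ with the same normalization as $V_{\alpha e_1}$. By uniqueness, $V_{\alpha e_1}$ is axial. Conditions (a)--(c) can be checked on finitely many test functions, so they persist for $\alpha$ close to a regular order.

(ii) This score is axial, and $K_\rr(\lambda y-\gamma e_1)\to y/\|y\|$ boundedly as $\lambda\to\infty$. A linear relation violating (a), (b) or (c) would thus hold for $f=y_1/\|y\|$ and $g=y_2/\|y\|$. For these functions, $(f_1,g_2)$ equals $(0,1)$ at $e_1$ and $(1,0)$ at $e_2$, and $f_2=g_1=-y_1y_2/\|y\|^3$. Also $(g_{11},g_{22})$ equals $(-1,0)$ at $e_2$, while $g_{22}\not\equiv0$. So no such relation exists.
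\end{proof}

We will use the following facts at a regular order. An even distribution that vanishes on $\TT_+$ is a multiple of $f$, and an odd distribution that vanishes on $\TT_-$ is a multiple of $g$. By Lemma~\ref{LemSpread}(i) and conditions (a)--(b), it follows that
\begin{equation}\label{eq:Indep}
f_1\text{ and }g_2\text{ are linearly independent on }\TT_+,
\qquad g_1\text{ does not vanish identically on }\TT_- .
\end{equation}

\begin{proof}[Proof of Proposition \ref{PropIdentity}]
\emph{Step 1. Normalization.}
By \eqref{eq:Indep}, we can add a small element of $\TT_+$ to $p_{1,\alpha_0e_1}$ and obtain an even positive Schwartz function $p_0\in\CC_{\alpha_0e_1}$ with $f_1[p_0]\,g_2[p_0]\ne0$. By symmetry, $q_{p_0}(\alpha e_1)=\beta(\alpha)e_1$, where $\beta$ is continuous and $\beta(\alpha_0)=0$. Take $(V_\alpha)$ from Lemma~\ref{LemOpen}(i), and let $f^\alpha,g^\alpha$ be the first two components of $W_\alpha$. By the choice of $\beta$, we have $W_\alpha[p_0]=0$. Fix an even test function $k_0$ and an odd one $h_0$ with $f[k_0]=g[h_0]=1$. Multiplying $V_\alpha$ by a matrix $\diag(m_1,m_2,\dots,m_2)$ that is continuous in $\alpha$, we may assume that $f^\alpha[k_0]=g^\alpha[h_0]=1$ near $\alpha_0$.

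Let $k\in\TT_+$ and $h\in\TT_-$. All that we must prove is homogeneous in $k$ and in $h$, so we may replace them by small multiples. Then $p=p_0+k+h$ belongs to $\CC_{\alpha_0e_1}$, and the matrix
\[
A=\begin{pmatrix}f_1[p]&f_2[p]\\ g_1[p]&g_2[p]\end{pmatrix}
=\begin{pmatrix}f_1[p_0+k]&f_2[h]\\ g_1[h]&g_2[p_0+k]\end{pmatrix}
\]
is invertible.

\medskip\noindent\emph{Step 2. The derivative in the direction.}
Since $p$ is even in $y_3,\dots,y_d$, the point $q_p(\alpha u_\theta)$ lies in $\Pi$, which we identify with $\R^2$. Since $V_\alpha\circ R_{-\theta}$ is a score at $\alpha u_\theta$, this point is a root in $x$ of the first two components of
\[
\int V_\alpha\big(R_{-\theta}(y+x)\big)p(y)\,dy=\int V_\alpha(y)\,p(R_\theta y-x)\,dy .
\]
This expression and its derivatives in $(\theta,x)$ are jointly continuous in $(\alpha,\theta,x)$. We apply the implicit function theorem, with $\alpha$ as a continuous parameter. It shows that $\partial_\theta q_p(\alpha u_\theta)$ exists and is continuous near $(\alpha_0,0)$, and that its value at this point is $A^{-1}(Lf[p],Lg[p])^T$.

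\medskip\noindent\emph{Step 3. The gradient condition.}
Write $q_p=\nabla\psi$ and $\Psi(\alpha,\theta)=\psi(\alpha u_\theta)$. Then
\[
\partial_\alpha\Psi=\ps{q_p(\alpha u_\theta)}{u_\theta},\qquad
\partial_\theta\Psi=\alpha\ps{q_p(\alpha u_\theta)}{u_{\theta+\pi/2}} .
\]
By Step 2, $\partial_\theta\partial_\alpha\Psi$ exists and is continuous near $(\alpha_0,0)$. For a $C^1$ function, this implies that $\partial_\alpha\partial_\theta\Psi$ exists there and has the same value \citep[Theorem~9.41]{Rud}. Put $x(\alpha)=q_p(\alpha e_1)-\beta(\alpha)e_1$, so that $x(\alpha_0)=0$ and $\partial_\theta\Psi(\alpha,0)=\alpha x_2(\alpha)$. It follows that $x_2$ is differentiable at $\alpha_0$, with
\[
\alpha_0\,x_2'(\alpha_0)\det A=g_2[p]\,Lf[p]-Lg[p]\,f_2[p] .
\]

\noindent\emph{Step 4. The derivative in the order.}
Let $w(\alpha)=(f^\alpha[p],g^\alpha[p])^T=(f^\alpha[k],g^\alpha[h])^T$. The equality $W_\alpha[\tau_{x(\alpha)}p]=0$ gives $w(\alpha)+(A+o(1))x(\alpha)=0$ as $\alpha\to\alpha_0$. We solve for $x_2(\alpha)$ and use Step 3:
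\begin{multline*}
g_1[h]\,f^\alpha[k]-f_1[p_0+k]\,g^\alpha[h]\\
=\frac{\alpha-\alpha_0}{\alpha_0}\Big(g_2[p_0+k]\,Lf[h]-Lg[p_0+k]\,f_2[h]\Big)
+o\big(\|w(\alpha)\|+|\alpha-\alpha_0|\big).
\end{multline*}
Take $k=0$ first. Since $f_1[p_0]\ne0$, we find that $g^\alpha[h]$ is differentiable at $\alpha_0$ for every $h\in\TT_-$. Next take $h$ with $g_1[h]\ne0$, which is possible by \eqref{eq:Indep}. We find that $f^\alpha[k]$ is differentiable at $\alpha_0$ for every $k\in\TT_+$. By parity and the normalization at $k_0$ and $h_0$, the same holds with any test function in place of $h$ or $k$, and by axial symmetry for the other components of $W_\alpha$. The derivative is a distribution, as a pointwise limit of distributions. Finally, divide the last display by $(\alpha-\alpha_0)/\alpha_0$, let $\alpha\to\alpha_0$, and subtract the same identity for $k=0$. This gives \eqref{eq:Identity}.
\end{proof}

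\begin{proof}[Proof of Theorem \ref{ThRigid}]
Fix a regular $\alpha_0>0$ and an axial score $V$ at $\alpha_0e_1$.

\medskip\noindent\emph{Step 1. Reduction to $f_2=g_1$.}
By \eqref{eq:Indep}, we may choose $k$ in \eqref{eq:Identity} with $f_1[k]=0$ and $g_2[k]=1$. This gives $Lf\in\spn(g,g_1,f_2)$. If $g_1$ and $f_2$ were linearly independent on $\TT_-$, choosing $h$ with $g_1[h]=0$ and $f_2[h]=1$ would give $Lg\in\spn(f,f_1,g_2)$, against Lemma~\ref{LemSpread}(ii). So a non-trivial combination of $g_1$ and $f_2$ is a multiple of $g$. By Lemma~\ref{LemSpread}(i) and condition (b), we get $f_2=\kappa g_1$ for some $\kappa\ne0$.

Multiply the last $d-1$ components of $V$ by $\kappa$, so that $f_2=g_1$, and apply Proposition~\ref{PropIdentity} to this score. Orders close to $\alpha_0$ are regular too, so $\partial_2f^\alpha=\kappa(\alpha)\partial_1g^\alpha$, with $\kappa(\alpha_0)=1$. Testing against a fixed $h$ with $g_1[h]\ne0$ shows that $\kappa(\cdot)$ is continuous near $\alpha_0$ and differentiable at $\alpha_0$. We multiply the last $d-1$ components of $W_\alpha$ by $\kappa(\alpha)$. This changes $\dot g$ by a multiple of $g$, and so preserves \eqref{eq:Identity}. We now have $\partial_2f^\alpha=\partial_1g^\alpha$ near $\alpha_0$, and in particular
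\begin{equation}\label{eq:Curl}
f_2=g_1,\qquad\partial_2\dot f=\partial_1\dot g .
\end{equation}

\noindent\emph{Step 2. Solving the identity.}
Identity \eqref{eq:Identity} becomes
\[
(\dot f+Lg)[k]\,g_1[h]=f_1[k]\,\dot g[h]+g_2[k]\,Lf[h] .
\]
Choose $k$ with $(f_1[k],g_2[k])$ equal to $(0,1)$, then to $(1,0)$, and then choose $h$ with $g_1[h]=1$. We obtain constants $\sigma,s,c_1,c_2,c_3$ such that
\[
Lf=\sigma g_1+c_1g,\qquad
\dot g=sg_1+c_2g,\qquad
\dot f+Lg=sf_1+\sigma g_2+c_3f .
\]
Let $L'=L-\sigma\partial_2$, the generator of rotations about the point $\sigma e_1$. Then $L'f=c_1g$ and $\dot f=sf_1-L'g+c_3f$. By \eqref{eq:Curl},
\begin{equation}\label{eq:D2}
\partial_2L'g=(c_3-c_2)f_2 .
\end{equation}
The commutation rules $\partial_1L'=L'\partial_1+\partial_2$ and $\partial_2L'=L'\partial_2-\partial_1$ give
\begin{equation}\label{eq:D1}
\partial_1L'g=L'f_2+g_2=\partial_2L'f+f_1+g_2=f_1+(c_1+1)g_2 .
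\end{equation}
Apply $\partial_1$ to \eqref{eq:D2} and $\partial_2$ to \eqref{eq:D1}. Since $f_{12}=g_{11}$, we get $(c_3-c_2-1)g_{11}=(c_1+1)g_{22}$. Condition (c) forces $c_1=-1$ and $c_3=c_2+1$.

By \eqref{eq:D2} and \eqref{eq:D1}, the distribution $b=L'g-f$ therefore satisfies $\partial_1b=\partial_2b=0$. Moreover $b=sf_1+c_2f-\dot f$ is invariant under $G$. So all its partial derivatives vanish and $b$ is a constant. Using axial symmetry for the remaining components, we have shown that
\begin{equation}\label{eq:Solved}
L'f=-g,\qquad L'g=f+b,\qquad \dot W=s\,\partial_1V+c_2V-be_1 .
\end{equation}
Lemma~\ref{LemSpread}(ii) implies that $b\ne0$.

\medskip\noindent\emph{Step 3. The form of the score.}
Let $J=V(\cdot+\sigma e_1)+be_1$, with components $J_1,\dots,J_d$, and put $L_{ij}=y_i\partial_j-y_j\partial_i$. By \eqref{eq:Solved} and axial symmetry, we have $L_{1j}J_1=-J_j$, $L_{1j}J_j=J_1$ and $L_{ij}J_1=0$ for $i,j\ge2$. The spherical Laplacian $\sum_{i<j}L_{ij}^2$ thus maps $J_1$ to $-(d-1)J_1$. So $J_1$ is linear on almost every sphere centered at the origin. Being invariant under $G$, it has the form $\rho(\|y\|)y_1/\|y\|$, and then $J_j=-L_{1j}J_1=\rho(\|y\|)y_j/\|y\|$. Hence $J$ is a radial field, and we may take $K^{\alpha_0}=(\alpha_0/b)J$ and $\gamma(\alpha_0)=\sigma$.

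For uniqueness, note that if $K$ is a radial field, then the first two components of the map $\diag(m_1,m_2,\dots,m_2)(K(\cdot-\gamma e_1)-\alpha e_1)$ satisfy
\begin{equation}\label{eq:Read}
f_2=\kappa g_1,\qquad Lf+\kappa g=\gamma f_2,\qquad\text{where }\kappa=m_1/m_2 .
\end{equation}
If this map is a given axial score at a regular order $\alpha>0$, then \eqref{eq:Read} determines $\kappa$ and $\gamma$. The part of its translate by $-\gamma e_1$ that is symmetric under $y\mapsto-y$ is $-m_1\alpha e_1$. This determines $m_1$, and hence $m_2$ and $K$.

\medskip\noindent\emph{Step 4. The kernel does not depend on the order.}
Step 3 applies to every $\alpha$ close to $\alpha_0$. Since $\partial_2f^\alpha=\partial_1g^\alpha$, there are scalars $\mu(\alpha)\ne0$ such that, with $\tilde\gamma=\gamma-\beta$,
\begin{equation}\label{eq:Centered}
W_\alpha(\cdot+\tilde\gamma(\alpha)e_1)=\mu(\alpha)\big(K^\alpha-\alpha e_1\big),
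\end{equation}
and $b=\mu(\alpha_0)\alpha_0$. By \eqref{eq:Read}, we have $Lf^\alpha+g^\alpha=\tilde\gamma(\alpha)\partial_2f^\alpha$. Testing against a fixed function shows that $\tilde\gamma$ is differentiable at $\alpha_0$. As $(W_\alpha)$ is bounded and weak$^*$ continuous, the left-hand side of \eqref{eq:Centered} is then differentiable at $\alpha_0$ in the sense of distributions. Write $K=K^{\alpha_0}$ and $\mu_0=\mu(\alpha_0)$. By \eqref{eq:Solved},
\[
\alpha_0\frac{d}{d\alpha}\Big|_{\alpha_0}\mu(\alpha)\big(K^\alpha-\alpha e_1\big)
=\tilde s\,\mu_0\,\partial_1K+c_2\mu_0K-(c_2+1)\mu_0\alpha_0e_1,
\]
where $\tilde s=s+\alpha_0\tilde\gamma'(\alpha_0)$. Under $y\mapsto-y$, the fields $K^\alpha$ change sign, while $\partial_1K$ and constants do not. Separating these two parts, both of the following derivatives exist at $\alpha_0$, and
\[
\alpha_0(\mu K^\alpha)'=c_2\mu_0K,\qquad
-\alpha_0(\mu\alpha)'e_1=\tilde s\,\mu_0\,\partial_1K-(c_2+1)\mu_0\alpha_0e_1 .
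\]
The second component of $\partial_1K$ is non-zero by condition (b), so $\tilde s=0$. The second equation then reads $\alpha_0\mu'=c_2\mu_0$, and the first gives $(K^\alpha)'=0$ at $\alpha_0$. Thus, for every test function $\phi$, the map $\alpha\mapsto K^\alpha[\phi]$ has derivative zero at every positive regular order. It is therefore constant on each interval of such orders.
\end{proof}

\subsection{Proofs for Section \ref{sec:Univ}}

\begin{proof}[Proof of Proposition \ref{PropConverse}]
In both cases, equivariance is clear, and pooling follows from the linearity of $P\mapsto F_P^\rr$.

(i) We have $\|F_P^\rr(x)-F_{P'}^\rr(x)\|\le\|P-P'\|$, so only Assumption~\ref{AM} remains. Let $\rR(y)=\int_0^{\|y\|}\rr(s)\,ds$. The continuous map $F_P^\rr$ is the gradient of the convex function $M(x)=\int(\rR(x-z)-\rR(z))\,dP(z)$. For $\xi\ne0$, the function $\ps{K_\rr(y+\xi)-K_\rr(y)}{\xi}$ is non-negative. It does not vanish almost everywhere, because $\ps{K_\rr(y+n\xi)}{\xi}\to\pm\|\xi\|$ as $n\to\pm\infty$. So $F_P^\rr$ is strictly monotone for $P\in\PP_+$. Its range is thus open, and hence contained in $\B^d$. Finally, $M(x)/\|x\|\to1$ as $\|x\|\to\infty$ by dominated convergence. So $M-\ps{v}{\cdot}$ has a minimizer for each $v\in\B^d$, and the range is $\B^d$.

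(ii) Put $\Gamma(v)=v/\sqrt{1-\|v\|^2}$. The map $\Qd_P=Q_P^\rr(c\,\cdot)+\Gamma$ is the continuous gradient of a strictly convex function, and $\ps{\Qd_P(\alpha u)}{u}\ge\gamma(\alpha)-\|Q_P^\rr(0)\|\to\infty$ as $\alpha\to1$. Its range is open and closed, so it is a bijection onto $\R^d$.

Let $v=\Fd_P(x)$ and $v'=\Fd_{P'}(x)$ be distinct, and let $\xi$ be the unit vector along $\Gamma(v')-\Gamma(v)$. We have $cv=F_P^\rr(x-\Gamma(v))$ and $cv'=F_{P'}^\rr(x-\Gamma(v'))$, so the monotonicity of $F_P^\rr$ gives $c\ps{v'-v}{\xi}\le\|P-P'\|$. In $\R^{d+1}$, write $(\Gamma(v),1)=an$, with $a>0$ and the unit vector $n=(v,\sqrt{1-\|v\|^2})$, and similarly for $v'$. Then
\[
\ps{v'-v}{\xi}=\frac{\ps{n'-n}{a'n'-an}}{\|a'n'-an\|}
=\frac{(a+a')\|n'-n\|^2}{2\|a'n'-an\|}\ge\frac12\|v'-v\|^2 .
\]
Hence Assumption~\ref{AR} holds with $\omega(t)=\sqrt{2t/c}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{ThGeo} and \ref{ThReg}]
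The geometric mechanism satisfies Assumptions~\ref{AM}--\ref{AS}, by Proposition~\ref{PropConverse}(i). Now let $\Fd$ satisfy the assumptions of either theorem, and let $\rr$ be given by Proposition~\ref{PropMedian}. By Lemma~\ref{LemOpen}, there is a largest $\alpha_*\in(0,1]$ such that all orders in $[0,\alpha_*)$ are regular, and $\alpha_*$ is not regular if $\alpha_*<1$. By Theorem~\ref{ThRigid}, $K^\alpha=K$ is constant on $(0,\alpha_*)$.

\medskip\noindent\emph{Step 1. Formula \eqref{eq:Main} holds for $\alpha<\alpha_*$.}
Let $(V_\alpha)$ be a weak$^*$ continuous family of axial scores with $V_0=K_\rr$. For small $\alpha>0$,
\[
V_\alpha=\diag\big(m_1(\alpha),m_2(\alpha),\dots,m_2(\alpha)\big)\big(K(\cdot-\gamma(\alpha)e_1)-\alpha e_1\big).
\]
The field $K_\rr$ satisfies \eqref{eq:Read} with $\kappa=1$ and $\gamma=0$. Testing \eqref{eq:Read} against a fixed function therefore shows that $\gamma(\alpha)\to0$ as $\alpha\to0$. Since $K$ and $K_\rr$ are non-zero, the convergence of the second component of $V_\alpha$ then shows that $m_2(\alpha)$ has a limit $c\ne0$, and that $K_\rr=cK$. With $\gamma(0)=0$, we conclude that
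\begin{equation}\label{eq:Standard}
K_\rr(\cdot-\gamma(\alpha)e_1)-c\alpha e_1\quad\text{is a score at }\alpha e_1
\end{equation}
for all $\alpha<\alpha_*$. In other words, $F_P^\rr(\Qd_P(\alpha e_1)-\gamma(\alpha)e_1)=c\alpha e_1$ for all $P$. Hence $|c|\alpha<1$, and \eqref{eq:Main} holds for $\alpha<\alpha_*$, first for $u=e_1$ and then for all $u$ by equivariance.

\medskip\noindent\emph{Step 2. The constant $c$ is positive.}
Fix $\alpha\in(0,\alpha_*)$ and let $P=\NN(0,\lambda^2{\rm I}_d)$. Then $Q_P^\rr(c\alpha e_1)=t_\lambda e_1$, where $t_\lambda$ has the sign of $c$. Since $\|F_P^\rr(x)\|\le C\|x\|/\lambda$, we have $|t_\lambda|\to\infty$ as $\lambda\to\infty$. But $\Qd_P$ is monotone and $\Qd_P(0)=0$, so $t_\lambda+\gamma(\alpha)\ge0$. Hence $c>0$.

\medskip\noindent\emph{Step 3. We have $\alpha_*=1$.}
Suppose that $\alpha_*<1$, and let $(V_v)$ be a family as in Proposition~\ref{PropScore}(iii) around $\alpha_*e_1$. Choose $2d$ functions in $\DD$ that $V_{\alpha_*e_1}$ maps to the vectors $\pm e_j$. Testing against them, and using that $(V_v)$ is bounded and weak$^*$ continuous, we find $\delta>0$ such that
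\[
\operatorname{ess\,sup}\,\ps{a}{V_v}\ge\delta\,\|\ps{a}{V_v}\|_\infty
\]
for all $a\in\R^d$ and all $v$ close to $\alpha_*e_1$. For $\alpha<\alpha_*$ close to $\alpha_*$, the first component of the score in \eqref{eq:Standard} is such a function $\ps{a}{V_{\alpha e_1}}$. Its essential supremum is $1-c\alpha$ and its norm is $1+c\alpha$. Hence $c\alpha_*\le1-\delta$.

We can now let $\alpha\uparrow\alpha_*$ in \eqref{eq:Main}. Since $\Qd_P$ and $Q_P^\rr$ are continuous, $\gamma$ has a finite limit $\gamma(\alpha_*)$, and \eqref{eq:Main} holds at $\alpha_*$ for every $P$. So \eqref{eq:Standard} holds at $\alpha_*$, and $\alpha_*$ is regular by Lemma~\ref{LemOpen}(ii). This is a contradiction.

Thus $\alpha_*=1$, and therefore $c\le1$. The function $\gamma$ is continuous by \eqref{eq:Main}. The triple $(\rr,c,\gamma)$ is unique by Proposition~\ref{PropMedian} and Theorem~\ref{ThRigid}. This proves Theorem~\ref{ThReg}.

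\medskip\noindent\emph{Step 4. The scale-equivariant case.}
Under Assumption~\ref{AS}, $K_{\rr(\lambda\cdot)}$ is a score at $0$ for every $\lambda>0$. The uniqueness in Proposition~\ref{PropMedian} gives $\rr\equiv1$. Both $\Qd_P$ and $Q_P$ are then scale-equivariant, so \eqref{eq:Main} gives $\gamma=\lambda\gamma$ for all $\lambda>0$, that is, $\gamma\equiv0$. Finally, $\Qd_P=Q_P(c\,\cdot)$ maps $\B^d$ onto $\R^d$ only if $c=1$. This proves Theorem~\ref{ThGeo}.
\end{proof}

\subsection{Proofs for Section \ref{sec:Cons}}

\begin{proof}[Proof of Corollary \ref{CorCons}]
(i) Suppose that the median is equivariant under an invertible matrix $A$. Then $K_\rr\circ A$ is a score at $0$, so it equals $MK_\rr$ for some matrix $M$. Letting $\|y\|\to\infty$ gives $Ay/\|Ay\|=My/\|y\|$. Hence $M$ is orthogonal and $M^{-1}A$ preserves every direction, so $A$ is a multiple of an orthogonal matrix.

(ii) Let $\xi$ be uniform on $\S^{d-1}$, and put $\phi(t)=\ps{F_\xi(te_1)}{e_1}$. This function is continuous on $[0,1]$, with $\phi(0)=0<\phi(1)$. The inequalities $m<c\alpha<m+(1-m)\phi(1)$ hold for a non-empty open interval of values $m\in(0,1)$. For such an $m$, let $P_\lambda$ be the law of $\lambda B\xi+N$, where $B$ is Bernoulli with mean $1-m$, $N$ is standard Gaussian, and $B,\xi,N$ are independent. By symmetry, the region of order $\alpha$ for $P_\lambda$ is the centered ball of radius $t_\lambda+\gamma(\alpha)$, where $F_{P_\lambda}^\rr(t_\lambda e_1)=c\alpha e_1$. For $t\in(0,1)$, we have
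\[
F_{P_\lambda}^\rr(\lambda te_1)\to\big(m+(1-m)\phi(t)\big)e_1\qquad\text{as }\lambda\to\infty .
\]
By monotonicity, $t_\lambda/\lambda$ eventually stays in a compact subset of $(0,1)$. The content of the region therefore tends to $m$, which can take more than one value.

(iii) If $c<1$, then $\Qd_P-\Qd_{P'}=Q_P^\rr(c\,\cdot)-Q_{P'}^\rr(c\,\cdot)$ is bounded on $\B^d$. Now let $c=1$. We first bound $\gamma$ from below. Let $P_0=\NN(0,{\rm I}_d)$ and let $R>0$ satisfy $F_{P_0}^\rr(Re_1)=e_1/2$. For $\ve\in(0,2/3)$ and $P=\ve P_0+(1-\ve)\NN(-te_1,{\rm I}_d)$, we have $F_P^\rr(\pm Re_1)=\alpha_\pm e_1$, where $\alpha_\pm\to1-\ve\pm\ve/2$ as $t\to\infty$. For large $t$, the monotonicity of $\Qd_P$ gives $R+\gamma(\alpha_+)\ge-R+\gamma(\alpha_-)$. In the limit, $\gamma(1-\ve/2)\ge\gamma(1-3\ve/2)-2R$. By iteration,
\begin{equation}\label{eq:Log}
\gamma(\alpha)\ge-C\big(1+|\log(1-\alpha)|\big),\qquad\forall\ \alpha\in[0,1).
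\end{equation}
Now let $Z$ have law $P\in\PP_+$, and put $x=Q_P^\rr(\alpha u)$ and $\Theta=(x-Z)/\|x-Z\|$. Then
\[
1-\alpha=\E\big[1-\rr(\|x-Z\|)\ps{u}{\Theta}\big]
\ge\frac12\E\big[1-\ps{u}{\Theta}^2\big]
=\frac12\E\bigg[\frac{{\rm dist}(Z,x+\R u)^2}{\|x-Z\|^2}\bigg]
\ge\frac{c_P}{2(1+\|x\|)^2},
\]
where $c_P>0$ is the infimum over all lines $\mathcal L$ of $\int_{\|z\|\le1}{\rm dist}(z,\mathcal L)^2\,dP(z)$. So $\|x\|$ is at least of order $(1-\alpha)^{-1/2}$, uniformly in $u$. If $\gamma(\alpha)<0$, then $\|x+\gamma(\alpha)u\|\ge\|x\|-|\gamma(\alpha)|$, and \eqref{eq:Log} applies. If $\gamma(\alpha)\ge0$, we use $\ps{x}{u}\ge-\|Q_P^\rr(0)\|$, which holds by monotonicity, to get $\|x+\gamma(\alpha)u\|^2\ge\|x\|^2-\|Q_P^\rr(0)\|^2$. Since $\Qd_P(\alpha u)=x+\gamma(\alpha)u$, the result follows in both cases.
\end{proof}

\end{document}
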